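# The Neural Cost of a Streaming Algorithm When Decoding Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hitron, Musco and Parter showed that a small spiking neural network can maintain any linear sketch, provided that the sketch is decoded elsewhere. We ask whether the same concession makes every streaming algorithm neural. A *neural sketch* is a network that may keep any summary of the stream, which an unrestricted decoder then turns into an answer. We compare neural sketches with non-uniform streaming algorithms of space $s$.

With one input neuron per item, a turnstile algorithm that is correct on streams of every length yields a neural sketch with $O(s)$ neurons. For insertion-only algorithms we show that the worst-case cost is $2^{s/2}$, up to a factor of $O(\sqrt s)$. The lower bound holds for a promise problem with a deterministic algorithm, and for a total function whose algorithm has a free random seed. It allows random real weights, stochastic neurons, and persistence time exponential in the size of the network.

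The gap remains exponential for deterministic algorithms that compute total functions. One such function on $n$ items takes $O(\log^2 n)$ bits and $\Omega(n)$ neurons. For this class we give a better simulation, with $2^{s/3}\,\mathrm{poly}(s,\log m)$ neurons on streams of length $m$, and a lower bound of $\Omega(2^{s/4})$. For items presented in binary and sufficiently large universes, we determine the cost of all three classes up to $\mathrm{poly}(s)$ factors.

## 1 Introduction

A network that monitors a data stream has two jobs. It must keep a summary of what it has seen, and eventually it must turn the summary into an answer. Only the first job has to be done while the data arrives. This paper studies how many neurons it takes.

**Streaming algorithms and spiking networks.** Hitron, Musco and Parter [HMP20] compared the number of neurons in a spiking neural network (SNN) with the space of a streaming algorithm. They showed that small networks yield small-space algorithms, and asked for a generic converse. For insertion-only problems such as distinct elements and the median, they designed networks one at a time. Their generic construction maintains a linear sketch $Az$ of the frequency vector $z$, and leaves the decoding of $Az$ outside the network.

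Some such concession is needed. An algorithm can store $s$ parities and then apply an arbitrary Boolean function to them. By counting, a network may need $2^{\Omega(s)}$ neurons to do the same. In this example, however, the summary is easy to maintain and the whole difficulty lies in the decoder. So let us make the decoder free, and call the resulting object a *neural sketch*.

**Question 1.** *If a problem has a streaming algorithm of space $s$, how many neurons does a neural sketch for it need?*

A neural sketch need not follow the given algorithm. It can keep a different summary, use its input synapses to attach precomputed advice to every item, and leave hard steps to the decoder.

**Simulating automata by networks.** The closest earlier work concerns $N$-state automata over a binary alphabet. Alon, Dewdney and Ott [ADO91] proved a lower bound of $\Omega((N\log N)^{1/3})$ neurons. Horne and Hush [HH96] and Indyk [Ind95] gave simulations with $O(\sqrt N)$ neurons, with matching lower bounds under restrictions on the network. These lower bounds require the network itself to reproduce the automaton's behavior, and they compare the number of networks with the number of automata. That comparison fails for Question 1, because one network with $S$ neurons can be paired with $2^{2^S}$ Boolean decoders.

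### 1.1 Our Results

Write $N=2^s$ for the number of states of the algorithm and $n$ for the size of the universe. As in [HMP20], an algorithm is not charged for its code. A randomized algorithm draws a seed before the stream starts, and is not charged for the seed either. A network with $S$ neurons may spend up to $2^S$ rounds on each update.

We use both input encodings of [HMP20]: *one-hot*, with a neuron for each item, and *binary*, with $\lceil\log n\rceil$ neurons. Inputs are one-hot unless stated otherwise. Lower bounds are for sufficiently large $s$ or $n$.

#### 1.1.1 Turnstile Algorithms Yield Small Neural Sketches

**Theorem 2 (Turnstile Streams).** *If an algorithm of space $s$ solves a problem on turnstile streams of every length, then the problem has a neural sketch with $O(s)$ neurons. Some such problems need $\Omega(s)$ neurons.*

This is our baseline. It follows from the reduction to linear sketches of Li, Nguyen and Woodruff [LNW14] and Ai, Hu, Li and Woodruff [AHLW16]. See [KP20] for the role of the stream length in that reduction.

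#### 1.1.2 Insertion-Only Algorithms Do Not

Our main result shows that without deletions the cost is exponential, and determines the exponent. A network has *$b$-bit weights* if its weights and biases are integers of absolute value at most $2^b$. We write $b=\infty$ for arbitrary real weights.

**Theorem 3 (Insertion-Only Streams).** *Let $b\in\{1,2,\dots,\infty\}$.*

*(a) Every problem with an algorithm of space $s$, over any universe, has a neural sketch with $b$-bit weights and $O(\sqrt{Ns}+Ns/b)$ neurons.*

*(b) There is a total Boolean function on $O(N^2)$ items, with a randomized insertion-only algorithm of space $s$, for which every neural sketch with $b$-bit weights has $\Omega(\sqrt N+N/b)$ neurons. This holds even on streams of length $O(N)$, and even under a promise that allows the algorithm to be deterministic.*

The network in part (a) simply looks up the transition table. Thus in the worst case, a free decoder and a free choice of summary together save at most a factor of $O(s)$. For integer weights polynomial in the universe size and the stream length, part (b) gives $\Omega(N/s)$, which is nearly one neuron per state. The hard function is obtained by the probabilistic method. Section 4.2 also gives an explicit promise problem with the same bounds, over a much larger universe.

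**Deterministic algorithms for total functions.** The algorithm in Theorem 3(b) exploits the order of the stream. Feldman et al. [FMS+10] showed that deterministic algorithms for total functions never need to: they can be made mergeable, as linear sketches are. Even these algorithms can be far from neural.

**Theorem 4 (Polylogarithmic Space, Linearly Many Neurons).** *For every integer $k$ with $\sqrt n\le k\le n/2$, there is a total Boolean function on $n$ items with a deterministic insertion-only algorithm of space $O(\log^2 n/\log(n/k))$, for which every neural sketch has more than $k/4$ neurons. This holds in both encodings.*

In particular, $O(\log n)$ bits can cost $n^{0.99}$ neurons, and $O(\log^2 n)$ bits can cost $\Omega(n)$ neurons. On the other hand, this class admits a simulation that goes below the bound of Theorem 3(b).

**Theorem 5 (A Better Simulation for Total Functions).** *Every total function with a deterministic insertion-only algorithm of space $s$ has a deterministic neural sketch with $O(N^{1/3}s\log^3 m)$ neurons for streams of length at most $m$, where $m\ge2$. Some such functions need $\Omega(N^{1/4})$ neurons on streams of length $O(\sqrt N)$.*

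**Binary inputs.** Here the bounds are tight for all three classes. The notations $\widetilde\Theta$ and $\widetilde O$ hide factors polynomial in $s$.

**Theorem 6 (Binary Inputs).** *With binary inputs, the worst-case size of a neural sketch for a problem of space $s$ on $n$ items is given by the last column of the following table.*

| Class of algorithms | One-hot (worst case over $n$) | Binary |
|---|---|---|
| Turnstile, streams of every length | $\Theta(s)$ | $\widetilde\Theta(n^{1/3})$ |
| Insertion-only | $\widetilde\Theta(N^{1/2})$ | $\widetilde\Theta((nN)^{1/3})$, for $n\ge N^2$ |
| Insertion-only, deterministic, total function | $\Omega(N^{1/4})$ and $\widetilde O(N^{1/3}\log^3m)$ | $\widetilde\Theta(N^{1/2}+n^{1/3})$, for $n\ge N$ |

We leave open the gap between $1/4$ and $1/3$ in the last row.

### 1.2 Preliminaries

Logarithms are in base 2, and inner products of bit vectors are taken modulo 2.

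**Streaming algorithms.** A stream is a finite sequence of insertions of items from $[n]$. A turnstile stream may also contain deletions, and its frequencies may be negative. A *problem* specifies the valid answers for each frequency vector $z$. It is a *total function* if every $z$ has exactly one valid answer. Under a *promise*, any answer is valid when $z$ violates the promise.

A deterministic algorithm of space $s\ge1$ is an automaton with at most $N=2^s$ states, an arbitrary transition table and an arbitrary output map. A randomized algorithm is a finite distribution over such automata. It must give a valid answer with probability at least $2/3$ on every stream.

**Spiking neural networks.** The network evolves in synchronous rounds. The potential of a neuron is the total weight it receives from the neurons that fired in the previous round, minus its bias. A deterministic neuron fires when its potential is nonnegative. A stochastic neuron fires with a probability given by a fixed sigmoid function of its potential. Each neuron is excitatory or inhibitory, meaning that its outgoing weights are all nonnegative or all nonpositive.

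Input neurons are driven only by the stream. Updates are presented one after another, each for $T$ rounds, where $T$ is the *persistence time*. In a turnstile stream, one more input neuron gives the sign of the update.

**Definition 7 (Neural Sketch).** A neural sketch of size $S$ consists of an SNN with $S$ non-input neurons, an initial firing pattern, a persistence time $T\le 2^S$, and a decoder. The decoder is an arbitrary randomized map from the final firing pattern of the non-input neurons to an answer. All four components may be drawn jointly at random before the stream starts. The answer must be valid with probability at least $2/3$ on every stream.

The condition on $T$ can always be met by adding $\lceil\log T\rceil$ idle neurons. All our constructions have $T=\mathrm{poly}(S)$.

### 1.3 Basic Tools

**Reading tables from synapses.** A network can recover the digits of a weight by binary search. This is the principle behind the potential-encoding module of [HMP20], and behind bit extraction in VC-dimension bounds [BMM98]. We combine it with the standard simulation of a Turing machine.

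**Lemma 8.** *Let $1\le b\le R$. Suppose a fixed deterministic Turing machine processes each update in $\mathrm{poly}(R)$ steps, on a tape of $O(R)$ cells that has arbitrary initial contents and is kept between updates. It may read the sign of the update, a global table of $R^2b$ bits, and*

- *with one-hot inputs, a local table of $Rb$ bits attached to the current item;*
- *with binary inputs, the bits of the current item, provided $R\ge\log n$.*

*Then a network of $O(R)$ deterministic neurons, with $b$-bit weights and persistence time $\mathrm{poly}(R)$, holds the tape in its firing pattern after every update.*

*Proof.* Encode each cell by $O(1)$ bits, which include the control state if the head is at that cell. The next value of each bit depends on $O(1)$ bits, so it is computed by $O(1)$ AND, OR and NOT neurons of fan-in at most two.

Store each bit in a neuron $y$ that fires if $y+\mathit{set}-\mathit{reset}\ge1$ in the previous round. A ring of $P$ neurons carrying one spike serves as a clock. The neuron $\mathit{set}$ is the AND of a fixed clock neuron and the next value of the bit. The neuron $\mathit{reset}$ is the same with the negated value. For a large enough constant $P$, the logic settles between ticks, and the network performs one machine step every $P$ rounds. A second machine counts steps and restarts the first after a fixed period, which determines $T$. The first step of each period is idle, so that the new input can propagate.

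Split each local table into $R$ words of $b$ bits, and reserve $b$ tape bits for a number $v$. For $i\in[R]$, add a neuron with bias $0$. Its weight from input neuron $x$ is the $i$-th word of the table of $x$, and its weight from bit $j$ of $v$ is $-2^j$, for $0\le j<b$. It fires exactly when the $i$-th word of the current item is at least $v$. Cell $i$ treats this neuron as a read-only bit. The machine can now read any word by binary search on $v$.

For the global table, use $R$ more such neurons, and let $R$ tape bits play the role of the input neurons. The machine sets exactly one of these bits to select a row of $R$ words. The sign, and the input bits in the binary case, are also read-only bits of cells.

All input neurons are excitatory. Replace every other neuron by an excitatory and an inhibitory copy with the same incoming weights, bias and initial value. ∎

When the weights are unrestricted we take $b=R$. Then $O(R)$ neurons provide $R$ bits of memory, $R^2$ bits per item, and $R^3$ global bits.

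**Counting networks.** The next lemma is a form of the usual hyperplane count. By a *fixed network* we mean an SNN with a specific choice of weights, initial pattern and $T\le2^S$. Its neurons may be stochastic.

**Lemma 9.** *There is a constant $C$ with the following property. Fix an encoding with $\nu$ input neurons, and let $S\ge\log n\ge1$. The fixed networks of size $S$ with $b$-bit weights can be partitioned into at most*
$$2^{C\,S(\nu+S)\min(b,S)}$$
*classes. On any insertion-only stream of length at most $2n$, the final firing patterns of two networks in the same class are within total variation distance $1/100$.*

*Proof.* There are at most $8^S$ choices for $T$, the initial pattern and the set of stochastic neurons. Fix them. If $b\le S$, put each network in its own class. This suffices because each of the $S(\nu+S+1)$ weights and biases takes at most $2^{b+2}$ values.

Otherwise, let $\eta=1/(200nS2^S)$. For each neuron, item and firing pattern, let $p$ be the probability that the neuron fires next, and record $\lfloor p/\eta\rfloor$. Networks with the same records form a class.

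The weights and bias of one neuron form a point in $\mathbb R^{\nu+S+1}$. Its records are determined by the position of this point relative to $J\le n2^S/\eta=2^{O(S)}$ fixed hyperplanes. Such an arrangement has at most $(2J+1)^{\nu+S+1}$ faces. Multiplying over the $S$ neurons gives the count.

Now couple two networks of one class. While their patterns agree, each firing decision differs with probability at most $\eta$. There are at most $2nTS$ decisions, and $2nTS\eta\le1/100$. ∎

## 2 Generic Simulations

**Looking up the transition table.** Draw the seed of the algorithm, and keep its state on the tape. The local table of an item lists its effect on all states, which takes $Ns$ bits. Lemma 8 applies with $R=\lceil\sqrt{Ns}\rceil+\lceil Ns/b\rceil$ and word length $\min(b,R)$. This proves Theorem 3(a).

With binary inputs, put all $nNs$ bits in the global table. This gives $O((nNs)^{1/3})$ neurons, the upper bound in the second row of Theorem 6.

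**Turnstile streams.** We include a short proof of the form of the reduction that we need.

**Lemma 10 (after [LNW14, AHLW16]).** *Suppose an algorithm with $N$ states solves a problem on all turnstile streams. Then each seed determines a subgroup $\Lambda\le\mathbb Z^n$ of index at most $N$ such that, for every $z$, a valid answer can be obtained with probability at least $2/3$ from the seed and $z\bmod\Lambda$.*

*Proof.* Let $Q$ be the disjoint union of the state sets over all seeds. Every stream induces a map on $Q$, which we write on the right. Among the maps induced by streams of frequency zero, choose a map $e$ whose image $Q'$ is smallest. After replacing $e$ by a power, we may assume it is idempotent. Let $w_e$ be a stream of frequency zero that induces $e$.

For a stream $w$, let $\pi_w:Q'\to Q'$ be the map obtained by inserting $w_e$ after every update of $w$. Let $\bar w$ be $w$ with all signs reversed. The map $e\pi_w\pi_{\bar w}$ comes from a stream of frequency zero, so its image has at least $|Q'|$ elements. Hence $\pi_w$ is a permutation, and these permutations form a finite group $G$.

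The permutations $\pi_w$ with $w$ of frequency zero form a subgroup $H$. The identity $\pi_w^{-1}=\pi_{\bar w}(\pi_w\pi_{\bar w})^{-1}$ shows that $\pi_w^{-1}$ comes from a stream whose frequency is opposite to that of $w$. It follows that $H$ is normal, and that the coset $\pi_wH$ depends only on the frequency of $w$. Thus $\mathbb Z^n$ acts on the set of $H$-orbits in $Q'$.

Let $q_0$ be the start state for the chosen seed, and let $\Lambda$ be the stabilizer of the orbit $q_0eH$. All translates of this orbit lie among the states of that seed, so $\Lambda$ has index at most $N$.

If $w$ has frequency $z$, then $z\bmod\Lambda$ determines the orbit $q_0e\pi_wH$. Output the answer of a uniformly random state in this orbit. That state is distributed as $q_0e\pi_wh$ for a uniform $h\in H$. For each $h$, it is the final state on a stream of frequency $z$ that does not depend on the seed. The answer is therefore valid with probability at least $2/3$. ∎

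*Proof of Theorem 2.* The group $\mathbb Z^n/\Lambda$ is a product of at most $s$ nontrivial cyclic groups, and the coordinates of an element take at most $2s$ bits. Keep the moduli and the current element on the tape. The local table of $x$ holds the coordinates of the $x$-th unit vector. Apply Lemma 8 with $R=O(s)$.

For the lower bound, take $n=s$ and ask for $z\bmod2$. When this vector is uniform, a sketch of size $S$ is correct with probability at most $2^{S-s}$. ∎

With binary inputs, the coordinates of all items form a global table of $2ns$ bits. This gives $O(s+(ns)^{1/3})$ neurons, the upper bound in the first row of Theorem 6.

## 3 Smaller Sketches for Total Functions

We start from the Myhill–Nerode form of the merging argument in [FMS+10].

**Observation 11.** *Let $f$ be a total function with a deterministic insertion-only algorithm that has $N$ states. There are a commutative monoid $(M,+)$ with $|M|\le N$ and elements $g_1,\dots,g_n\in M$ such that $\sum_x z_xg_x$ determines $f(z)$.*

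*Proof.* Write $z\sim z'$ if $f(z+y)=f(z'+y)$ for all $y\in\mathbb N^n$. This equivalence respects addition. Streams that reach the same state have equivalent frequency vectors, so there are at most $N$ classes. Let $M$ be the set of classes, and let $g_x$ be the class of the $x$-th unit vector. ∎

The addition table of $M$ is too large to store. Since decoding is free, it is enough to keep a short list of elements with the correct sum. The network can then choose which additions to perform.

### 3.1 Binary Inputs

Partition $M$ into at most $r=\lceil\sqrt{N/s}\rceil$ parts of size at most $\lceil N/r\rceil$. The machine keeps at most one element from each part. When item $x$ arrives, it sets $g=g_x$. While some stored element $h$ lies in the same part as $g$, it removes $h$ and replaces $g$ by $g+h$. It then stores $g$.

The loop runs at most $r$ times, and the stored elements sum to $\sum_xz_xg_x$. They occupy $O(rs)=O(\sqrt{Ns})$ bits. The global table holds the elements $g_x$ and the sums of pairs from the same part, for a total of
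$$O(ns+N^2s/r)=O\big(ns+(Ns)^{3/2}\big)$$
bits. Lemma 8 gives $O(\sqrt{Ns}+(ns)^{1/3})$ neurons, the upper bound in the third row of Theorem 6.

### 3.2 One-Hot Inputs

**The challenge and our approach.** We now prove the upper bound of Theorem 5. Each item knows how to add itself to about $N^{2/3}$ elements of $M$, and the network keeps a pool of about $N^{1/3}$ elements. For any pool, all but a few elements $g_x$ find a partner in it. But the stream may keep presenting those few, and the table of an item is gone once the item leaves.

We pass such items to further pools. We also prepare, at the first occurrence of an item, everything needed to absorb its repetitions. The number of phases, defined below, then halves from each pool to the next.

Let $L=\lceil\log(m+1)\rceil$, $r=\lceil N^{1/3}\rceil$ and $\Delta=\lceil2sN/r\rceil$.

**Claim 12.** *There are sets $D(g)\subseteq M$ of size at most $\Delta$, one for each $g\in M$, with the following property. For every $U\subseteq M$ with $|U|\ge rL$, fewer than $rL$ elements $g$ satisfy $|D(g)\cap U|<L$.*

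*Proof.* Form each $D(g)$ from $\Delta$ independent uniform samples. Fix two $r$-element sets $A,A'\subseteq M$. The probability that $D(g)$ misses $A'$ for every $g\in A$ is at most $\exp(-r^2\Delta/N)\le\exp(-2sr)$. There are at most $2^{2sr}$ such pairs. So for some choice of the sets, every $r$-element set is missed by $D(g)$ for fewer than $r$ elements $g$.

A set $U$ as in the claim contains $L$ disjoint $r$-element sets. If $|D(g)\cap U|<L$, then $D(g)$ misses one of them. ∎

**Network description.** We describe a machine to which Lemma 8 applies. The local table of $x$ lists $g=g_x$, along with $h$ and $h+2^jg$ for every $h\in D(g)\cup\{0\}$ and $0\le j<L$. The global table lists $h+h$ for every $h\in M$.

There are $L$ levels. Each has a *pool* $U\subseteq M$ and a list of *records*, both initially empty. A record consists of an element $g$, a counter $\kappa$, and $L$ pairs $(h_j,\,h_j+2^jg)$ for $0\le j<L$. Its *value* is $\kappa g+\sum_jh_j$.

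An arriving item $x$ offers $g=g_x$ to level 1. A level that is offered $g$ follows the first applicable rule.

1. If it has a record for $g$, it increments the counter.
2. If $|U|<rL$, it creates a record for $g$ with $\kappa=1$ and all $h_j=0$.
3. If $|D(g)\cap U|\ge L$, it removes $L$ elements of $D(g)\cap U$ from the pool. It uses them as the $h_j$ of a new record for $g$, with $\kappa=1$.
4. Otherwise, it passes $g$ to the next level.

All of this happens while $x$ is being presented, so the required pairs are in the local table.

When a level has $2rL$ records, it ends its current *phase* and closes them all. To close a record, take for each $j$ the element $h_j+2^jg$ if bit $j$ of $\kappa$ is 1, and $h_j$ otherwise. Insert these $L$ elements into the pool and delete the record. To insert an element that is already in the pool, remove the existing copy and insert the double instead, repeating as needed. Closing uses only the global table.

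**Correctness.** Counters are at most $m<2^L$. Hence the elements released by a record sum to its value. It follows that the pool elements and record values of all levels sum to $\sum_xz_xg_x$, provided that level $L$ never uses rule 4.

**Claim 13.** *Level $L$ never uses rule 4.*

*Proof.* Consider one phase of one level, and suppose the level passes some element during it. Let $U^*$ be the pool at the last pass of the phase. Then $|U^*|\ge rL$. The pool only shrinks within a phase, so every element $g$ passed in this phase has $|D(g)\cap U^*|<L$. By Claim 12, fewer than $rL$ distinct elements are passed in the phase.

Let $p_\ell$ be the number of phases completed by level $\ell$. A completed phase of level $\ell+1$ receives at least $2rL$ distinct elements. These must come from at least three phases of level $\ell$, so at least two phases of level $\ell$ end during it. Therefore $p_{\ell+1}\le p_\ell/2$.

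Since $p_1\le m/2$, we get $p_L\le m/2^L<1$. The pool of level $L$ thus stays empty, and rule 1 or rule 2 always applies there. ∎

**Claim 14.** *Every pool has at most $rL+2rL^2$ elements at all times.*

*Proof.* A pool grows only at the end of a phase, when at most $2rL^2$ elements are inserted. If rule 2 was used in the phase, the pool has fewer than $rL$ elements just before these insertions. Otherwise each record removed $L$ elements and returns at most $L$, so the pool is no larger than at the start of the phase. ∎

**Space complexity.** The machine uses $O(rL^3s)$ bits of memory. Its local tables have $O(\Delta Ls)=O(N^{2/3}Ls^2)$ bits, and its global table has $Ns$ bits. Lemma 8 applies with $b=R=O(N^{1/3}L^3s)$. This proves the upper bound of Theorem 5.

## 4 Lower Bounds for Neural Sketches

### 4.1 A Network Preserves Few Parities

We cannot count decoders. We count instead the parities of the input that a given network preserves. A network with $S$ neurons preserves roughly $2^S$ of them at most, whatever its decoder does. To preserve one prescribed parity in each of many situations, it must encode those parities in its weights.

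**Lemma 15.** *There is a constant $c>0$ with the following property. Fix an encoding with $\nu$ input neurons, and let $k\ge100$. For $\beta\in[B]$ and $u\in\{0,1\}^k$, let $\sigma_\beta(u)$ be an insertion-only stream of length at most $2n$. Suppose that*
$$\log n\le S\le k/4\qquad\text{and}\qquad S(\nu+S)\min(b,S)\le cBk. \tag{1}$$
*Then there are vectors $\tau_1,\dots,\tau_B\in\{0,1\}^k$ such that, for uniform $\beta$ and $u$, every neural sketch of size at most $S$ with $b$-bit weights outputs $\langle\tau_\beta,u\rangle$ on $\sigma_\beta(u)$ with probability less than $0.6$.*

*Proof.* By adding idle neurons, we may assume the size is exactly $S$. Set $c=1/(100C)$, so that Lemma 9 gives at most $2^{Bk/100}$ classes. Choose a representative of each class.

Fix a representative and an index $\beta$. Let $p_y(u)$ be the probability that the final pattern on $\sigma_\beta(u)$ is $y\in\{0,1\}^S$. Define
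$$\widehat p_y(t)=\mathbb E_u\big[p_y(u)(-1)^{\langle t,u\rangle}\big],\qquad \mathrm{adv}_\beta(t)=\sum_y|\widehat p_y(t)|.$$
The best decoder for $\langle t,u\rangle$, even one that is told $\beta$, succeeds with probability $\frac12+\frac12\mathrm{adv}_\beta(t)$. By Cauchy–Schwarz and Parseval,
$$\sum_t\mathrm{adv}_\beta(t)^2\le2^S\sum_y\sum_t\widehat p_y(t)^2=2^S\,\mathbb E_u\sum_yp_y(u)^2\le2^S.$$
So at most $2^{S+k/4}\le2^{k/2}$ vectors $t$ have $\mathrm{adv}_\beta(t)\ge2^{-k/8}$.

Choose $\tau_1,\dots,\tau_B$ independently and uniformly. Call $\beta$ *exposed* if $\mathrm{adv}_\beta(\tau_\beta)\ge2^{-k/8}$. For a fixed representative, these events are independent and each has probability at most $2^{-k/2}$. Since $k\ge100$, the probability that at least $B/20$ indices are exposed is at most
$$2^B\,2^{-Bk/40}\le2^{-3Bk/200}.$$
By a union bound, some choice of the vectors leaves fewer than $B/20$ exposed indices for every representative.

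For this choice, any fixed network with any decoder succeeds with probability at most
$$\frac12+\frac12\Big(\frac1{20}+2^{-k/8}\Big)+\frac1{100}<0.6.$$
The last term accounts for the distance from the network to its representative. A random sketch is a mixture of fixed ones, so it satisfies the same bound. ∎

It remains to find streams on which a small-space algorithm computes $\langle\tau_\beta,u\rangle$, for every choice of the vectors and in every order of arrival.

### 4.2 A Problem with Two Keys

The construction adapts the SymmetricIndex problem of [FMS+10], in which each half of the input carries the key to the other half. An equality test makes the function total, as in the separation of one-way and simultaneous communication in [BJKS02].

**The function.** Let $K=2^{s-7}$ and $k\ge K$. An item is a triple $(j,a,i)$, with a *side* $j\in\{0,1\}$, a *key* $a\in[K]$ and an *index* $i\in[k]$. A frequency vector $z$ is *well formed* if

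- exactly one key $a_0$ occurs on side 0, and exactly one key $a_1$ occurs on side 1; and
- $z_{(0,a_0,i)}\equiv z_{(1,a_1,i)}\pmod 2$ for every $i$.

In that case, let $u_i$ be the common parity at index $i$. Given vectors $\tau_{a_0,a_1}\in\{0,1\}^k$, define $f(z)=\langle\tau_{a_0,a_1},u\rangle$ for well-formed $z$, and $f(z)=0$ otherwise.

**Claim 16.** *For any choice of the vectors, $f$ has a randomized algorithm of space $s$ that never errs on well-formed inputs.*

*Proof.* The seed consists of a uniform function $h:[K]\to[4]$ and independent uniform vectors $\rho_1,\dots,\rho_k\in\mathbb F_2^2$. The algorithm stores the side $j$ and the key $a$ of the first item. It also keeps an initially blank hash value, a checksum in $\mathbb F_2^2$ and an answer bit. The last two start at zero.

For each item $(j',a',i)$, including the first, it adds $\rho_i$ to the checksum and then proceeds as follows.

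- If $j'=j$ and $a'\ne a$, it enters a dead state.
- If $j'\ne j$, it enters the dead state if a hash value other than $h(a')$ is stored. Otherwise it stores $h(a')$, and adds bit $i$ of $\tau_{a_0,a_1}$ to the answer bit, where $a_j=a$ and $a_{j'}=a'$.

At the end it outputs the answer bit if it is not dead, the hash value is not blank and the checksum is zero. Otherwise it outputs 0. The number of states is at most $2K\cdot5\cdot4\cdot2+2\le N$.

On a well-formed input, the key $a_j$ is known before any item of the other side arrives. The answer bit is therefore $f(z)$, and all the tests pass. On other inputs, a missing side or a second key on side $j$ is always detected. A second key on the other side is missed with probability at most $1/4$. If the keys are consistent but the parities differ, the checksum vanishes with probability $1/4$. ∎

*Proof of Theorem 3(b).* For $\beta=(a_0,a_1)$, let $\sigma_\beta(u)$ insert each of $(0,a_0,i)$ and $(1,a_1,i)$ exactly $2-u_i$ times, for every $i$, in any fixed order. These streams are well formed and have length at most $4k$. The value of $f$ on $\sigma_\beta(u)$ is $\langle\tau_\beta,u\rangle$.

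Take $k=K$. Then $\nu=n=2K^2$ and $B=K^2$, so $Bk=nK/2$. For $S\le k/4$ we have $\nu+S\le2n$, so the second condition in (1) follows from $S\min(b,S)\le cK/4$. Hence (1) holds for
$$S=\big\lfloor c'\max(\sqrt K,\,K/b)\big\rfloor,$$
where $c'>0$ is a small constant. Lemma 15 supplies vectors for which no sketch of size at most $S$ computes $f$ on these streams.

Under the promise that $z$ is well formed, any fixed seed in Claim 16 gives a deterministic algorithm. ∎

**Binary inputs.** Given $n\ge N^2$, take $k=\lfloor n/(2K)\rfloor$. Any leftover item forces the answer 0 and leads to the dead state. Now $\nu=\lceil\log n\rceil$ and $Bk=K^2k=\Theta(nN)$. Since $(K^2k)^{1/3}\le k$, condition (1) holds for $b=\infty$ and $S=\lfloor c'(K^2k)^{1/3}\rfloor$. This proves the lower bound in the second row of Theorem 6.

**An explicit problem.** Let each item $(j,a,i,v)$ also carry a vector $v\in\{0,1\}^K$. Promise that exactly one key $a_j$ occurs on each side $j$. Promise also that the sum of $v_{a_1}$ over the updates of side 0 has the same parity as the sum of $v_{a_0}$ over the updates of side 1. The answer is this parity.

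A deterministic algorithm stores the first side, the first key and one bit, and needs no table. Now fix any vectors $\tau_{a_0,a_1}$. For each $(j,a,i)$, keep only the item whose vector $v$ lists bit $i$ of $\tau_{a_0,a_1}$, with $a_j=a$, as the other key varies. On well-formed inputs over these items, the promise holds and the answer is $f$. Deleting the other input neurons thus turns a one-hot sketch for the explicit problem into a sketch for $f$ on well-formed inputs. With $k=K$, the explicit problem therefore satisfies the lower bound of Theorem 3(b) for all $b$ at once. Its universe has size $2^{\Theta(N)}$.

### 4.3 Total Functions with Deterministic Algorithms

**The function.** Take $B$ distinct $k$-element subsets of $[n]$, called *blocks*, and a vector $\tau_\beta\in\{0,1\}^\beta$ for each block $\beta$. If $\beta$ is the only block that contains the support of $z$, let
$$f(z)=\sum_{x\in\beta}\tau_\beta(x)\,z_x \bmod 2.$$
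If no block or several blocks contain the support, let $f(z)=0$.

Let $\sigma_\beta(u)$ insert each $x\in\beta$ exactly $2-u_x$ times. Its support is $\beta$, so the value of $f$ on it is $\langle\tau_\beta,u\rangle$. Lemma 15 therefore applies to every family of blocks. We choose families in which a few items nearly identify the block.

*Proof of Theorem 4.* Choose $B=n^4$ blocks independently and uniformly, and let $t=\lceil6\log n/\log(n/k)\rceil$. A given set of $t$ items lies in a given block with probability at most $(k/n)^t\le n^{-6}$. So the probability that some $t$ items lie in $t$ common blocks is at most $n^tB^tn^{-6t}=n^{-t}$. The probability that two blocks coincide is at most $n^8/\binom nk\le n^82^{-\sqrt n}$. Fix a family for which neither event occurs.

The algorithm stores the distinct items and the parities of their frequencies, which determine $f$, until it has seen $t$ distinct items. Fewer than $t$ blocks contain these items, and the stored items determine the list of these candidates. From then on, the algorithm keeps those $t$ items and two bits per candidate $\beta$. One bit says whether $\beta$ still contains the support. The other is $\sum_{x\in\beta}\tau_\beta(x)z_x\bmod2$, initialized from the stored parities. The space is $O(t\log n)$.

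In either encoding, $S=\lfloor k/4\rfloor$ satisfies (1) with $b=\infty$, because $S^2(\nu+S)\le2n^3\le cBk$. Lemma 15 completes the proof. ∎

*Proof of the lower bound in Theorem 5.* Let $q$ be the largest power of two with $4(q^2+q+1)+2\le N$. Take the points of the projective plane of order $q$ as items, and its lines as blocks. Then $n=B=q^2+q+1$ and $k=q+1=\Theta(\sqrt N)$.

The algorithm first stores one point and the parity of its frequency. A second distinct point determines a line. The algorithm then stores this line and the running value of $f$. A point off the line leads to a dead state. Including the start state, there are $4B+2\le N$ states.

With one-hot inputs, (1) holds for $b=\infty$ and $S=\lfloor c'\sqrt k\rfloor=\Omega(N^{1/4})$. The streams $\sigma_\beta(u)$ have length at most $2k=O(\sqrt N)$. ∎

*Proof of the remaining lower bounds in Theorem 6.* First take the single block $[n]$, so that $B=1$ and $k=n$. Then $f(z)=\sum_x\tau(x)z_x\bmod2$ is a total function with a deterministic one-bit algorithm, even on turnstile streams. With binary inputs, (1) holds for $b=\infty$ and $S=\lfloor c'n^{1/3}\rfloor$. This settles the first row. It also settles the third row when $n\ge N^{3/2}$.

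If $N\le n<N^{3/2}$, place the projective plane above inside $[n]$. Items outside the plane lead to the dead state. Here $\nu=O(s)$ and $Bk=\Theta(k^3)$. So (1) holds for $b=\infty$ and $S=\lfloor c'k\rfloor=\Omega(\sqrt N)$, which settles the rest of the third row. ∎
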